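# The Price of Forgetting the Accumulated Reward in Probabilistic Goal Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probabilistic goal Markov decision process, an optimal policy may have to remember its accumulated reward. We ask how likely a Markovian policy is to reach the very same target. Let $\alpha$ be the optimal success probability, $T$ the horizon and $K$ a bound on the integer rewards. With deterministic transitions, as in routing against a deadline, some Markovian policy succeeds with probability at least $(\alpha/\log 2TK)^{2+o(1)}$, and the exponent 2 is optimal. With arbitrary transitions, we construct one that succeeds with probability $\Omega((\alpha/(T\log 2K))^8)$. Neither bound depends on the number of states or actions. The two cases differ: with random transitions, forgetting can cost a factor $\exp(\Omega(\sqrt{\log T}))$ even when $K=1$.

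## 1 Introduction

A probabilistic goal Markov Decision Process (MDP) asks for a policy that maximizes the probability that the total reward reaches a target $V$. Xu and Mannor [2011] compared policy sets under this criterion. They proved that it suffices to remember the accumulated reward, and that Markovian policies, which see only the time and the state, are inferior. In their example, forgetting lowers the success probability from $3/4$ to $1/2$.

In this paper we ask *how* inferior Markovian policies can be, in terms of the two parameters that govern their state augmentation: the horizon $T$ and the reward bound $K$. The target is not relaxed, so a policy that falls short by one unit fails. Guessing the rewards stage by stage gives a guarantee that is exponentially small in $T$. We show that the true loss is far smaller. Informally, when rewards fluctuate enough to make forgetting costly, they also fluctuate enough for a forgetful policy to recover the loss by luck.

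Later work on this criterion has studied its complexity and memory requirements [Haase and Kiefer, 2015; Randour *et al.*, 2017]. Closer to our question, Hau *et al.* [2023] and Marthe *et al.* [2025] use exponential utility, which has Markovian optimal policies, as a proxy for tail criteria. The latter bound the failure probability by Chernoff's inequality and measure the gap to the history-dependent optimum experimentally. For on-time arrival in networks, both adaptive policies [Fan *et al.*, 2005] and fixed paths [Nie and Wu, 2009] have been studied. Niknami and Samaranayake [2014] use the adaptive value to guide the search for a fixed path, and note the lack of guarantees on how well it predicts path reliability.

Two other lines of work are related in method. The first concerns adaptivity gaps [Dean *et al.*, 2008]. For stochastic orienteering, Gupta *et al.* [2012] and Bansal and Nagarajan [2015] extract a good branch from a decision tree using martingales truncated at logarithmically many scales, an idea that we borrow. There a fixed plan can create slack by dropping jobs, which is not possible here. The second is decoupling [de la Peña and Giné, 1999], which compares an adapted sum with an independent replay of it, through moments or through tails at a rescaled threshold. Tail estimates by truncation and exponential tilting are also classical; see [Hahn and Klass, 1997].

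We know of no earlier guarantees of the following kind at an unchanged target. With $\alpha$ the optimal success probability, our contributions are these:

1. For deterministic transitions, some Markovian policy succeeds with probability at least $(\alpha/\log 2TK)^{2+o(1)}$.
2. A two-state example shows that the exponent 2 cannot be improved.
3. For arbitrary transitions, we compute a Markovian policy with success probability $\Omega((\alpha/(T\log 2K))^8)$, without state augmentation.
4. For arbitrary transitions, a loss polylogarithmic in $TK$ is impossible.

The first two results apply to the drive to the airport that motivates [Xu and Mannor, 2011]. Suppose that travel times are independent positive integers, and that a driver who reroutes can meet a deadline $B$ half of the time. Then some fixed path meets it with probability at least $(\log B)^{-2-o(1)}$, whatever the network, and in some networks no path does better than $O(\log^{-2}B)$.

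## 2 Setup

In this section we fix notation and state the problem. An MDP has stages $t=0,\dots,T-1$, finite state and action sets, and an initial state $s_0$. Action $a$ in state $s$ at stage $t$ produces a next state with law $p_t(\cdot|s,a)$ and, independently, a reward with law $g_t(\cdot|s,a)$. Rewards are integers in $[-K,K]$, where $K\ge1$. We put $L=\log_2(2TK)$.

The total reward of a policy $\pi$ is $X_\pi$. The deterministic history-dependent policies form the set $\Pi^h$, and the Markovian ones form $\Pi^{t,s}$. Let
$$\alpha=\max_{\pi\in\Pi^h}\Pr(X_\pi\ge V),\qquad \beta=\max_{\pi\in\Pi^{t,s}}\Pr(X_\pi\ge V).$$
Randomization changes neither value [Xu and Mannor, 2011, Theorem 1]. We may assume that $V$ is an integer, $|V|\le TK$ and $\alpha>0$.

**Problem 1 (Price of forgetting).** *Given $\alpha$, $T$ and $K$, how small can $\beta$ be?*

The letters $c,C$ denote positive absolute constants, which we do not optimize. A *density* is a random variable $W\ge0$ with $\mathbb EW=1$. Its *entropy* is
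$$H(W)=\mathbb E[W\ln W]=\mathbb E\psi(W),\qquad \psi(w)=w\ln w-w+1\ge0 ,$$
and its *tilted measure* is $Q(A)=\mathbb E[W\mathbf 1_A]$. Note that $Q(\ln W<-y)\le e^{-y}$, and that $\Pr(A)\ge e^{-y}Q(A)$ whenever $\ln W\le y$ on $A$.

**Lemma 1.** *If $y\ge40$ and $H(W)\le0.96y$, then $Q(\ln W\le y)\ge0.03$ and $\Pr(\ln W\ge-5)\ge e^{-y}/50$.*

*Proof.* Since $w\ln w\ge-1/e$, we have $\mathbb E_Q(\ln W)_+\le H(W)+1/e\le0.97y$. Markov's inequality gives the first claim. Hence $Q(-5\le\ln W\le y)\ge0.03-e^{-5}\ge1/50$, which gives the second. □

Real rewards can be rounded down to multiples of $\epsilon/T$, as in Section 5.2 of [Xu and Mannor, 2011]. Our guarantees then hold with $K$ replaced by $\lceil TK/\epsilon\rceil$ and $\alpha$ by the optimal value for the target $V+\epsilon$.

## 3 Deterministic transitions

In this section the next state is determined by the stage, state and action. A *route* $\gamma$ is a feasible sequence of state-action pairs $(s_t,a_t)_{t<T}$. Its *reliability* $q(\gamma)$ is the probability that independent rewards with laws $g_t(\cdot|s_t,a_t)$ sum to at least $V$. Thus $\beta=\max_\gamma q(\gamma)$. A history-dependent policy $\pi$ follows a random route $\Gamma_\pi$.

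### 3.1 The Guarantee

We show that a policy rarely succeeds along an unreliable route.

**Theorem 1.** *Suppose that transitions are deterministic. For every $\pi\in\Pi^h$ and $u\in(0,1]$,*
$$\Pr\big(X_\pi\ge V,\ q(\Gamma_\pi)\le u\big)\le CL\sqrt u\,\ln(2/u). \tag{1}$$
*Consequently,*
$$\beta\ge c\,\frac{(\alpha/L)^2}{\ln^2(2L/\alpha)}. \tag{2}$$

*Proof.* Define $k$ by $10^{-10}e^{-2k}=2u$. If $k<20$, then $u$ is bounded below by an absolute constant and (1) is trivial.

Each reward sequence determines the route of $\pi$. A successful sequence has probability at most the reliability of that route, so the left side of (1) is at most $(2K+1)^Tu$. This proves (1) when $u\le(2K+1)^{-2T}$. We may therefore assume
$$20\le k\le T\ln(2K+1). \tag{3}$$

Given a reward law and $\lambda>0$, define the density
$$w_\lambda(r)=\min\{e^{\lambda(r-m)},e^k\},$$
where the *center* $m$ is the unique real number for which $\mathbb Ew_\lambda=1$. We call $r$ *clipped* if $\lambda(r-m)>k$. The first step is to show that the entropy grows slowly along a fine grid of values of $\lambda$.

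**Lemma 2.** *Let $\rho=1+1/(400k)$. Then $H(w_\lambda)\le2\lambda K$ and $H(w_{\rho\lambda})\le\frac76H(w_\lambda)$.*

*Proof.* The function $\ln w_\lambda$ is $\lambda$-Lipschitz and is nonpositive somewhere on the support. This gives the first claim.

Write $w=w_\lambda$ and $w'=w_{\rho\lambda}$, with entropies $H$ and $H'$. Let $v\le e^k$ be any density. The quantity $\lambda(r-m)-\ln w$ is nonnegative, and it vanishes unless $w=e^k\ge v$. Multiplying it by $v-w$ and taking expectations gives
$$\lambda\,\mathbb E[(v-w)r]\le\mathbb E[(v-w)\ln w].$$
Apply this at $\lambda$ with $v=w'$, and at $\rho\lambda$ with $v=w$. Using Gibbs' inequality $\mathbb E[w\ln w']\le H$, we get
$$\rho\lambda\,\mathbb E[(w'-w)r]\le\rho\,\mathbb E[w'\ln w]-\rho H,\qquad \rho\lambda\,\mathbb E[(w-w')r]\le H-H'.$$
Adding them yields $H'\le\rho\,\mathbb E[w'\ln w]$. With $\sigma=1+1/(20k)$, Jensen's inequality now gives
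$$(\sigma/\rho-1)H'\le\mathbb E[w'\ln(w^\sigma/w')]\le\ln\mathbb Ew^\sigma\le\mathbb Ew^\sigma-1.$$
For $0<x\le e^k$,
$$x^\sigma-1-\sigma(x-1)\le\sigma(\sigma-1)e^{1/20}\psi(x),$$
because both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Therefore $H'\le\frac{20}{19}\rho\sigma e^{1/20}H\le\frac76H$. □

The next lemma is the source of the exponent 2. Its proof shows that a sum of independent terms, each at most $k$, cannot put mass on both sides of a window slightly longer than $k$ while avoiding the window.

**Lemma 3.** *Let $w_0,\dots,w_{T-1}$ be independent densities with values in $(0,e^k]$ and $3k/2\le\sum_tH(w_t)\le7k/4$. Then*
$$\Pr\Big(\sum_t\ln w_t\ge k-12\Big)\ge10^{-10}e^{-2k}.$$

*Proof.* Let $Q$ be the tilted measure of $\prod_tw_t$. Under $Q$, the variables $Y_t=\ln w_t$ are independent, and $Y=\sum_tY_t$ has mean $\sum_tH(w_t)$. Let $I=[k-12,2k]$, with length $\ell=k+12$. It suffices to prove that $\theta=Q(Y\in I)$ is at least $10^{-10}$, so assume $\theta\le0.01$.

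Comparing second derivatives as above gives $x\ln^2x\le2(k+1)\psi(x)$ on $(0,e^k]$. Hence
$$\sum_t\mathbb E_QY_t^2\le4k^2. \tag{4}$$
Cantelli's inequality gives $Q(Y\ge k)\ge1/17$, and Lemma 1 gives $Q(Y\le2k)\ge0.03$. So $Y$ lies on each side of $I$ with $Q$-probability at least $0.02$. If $F$ is the point of $I$ nearest to $Y$, then
$$\operatorname{Var}_QF\ge4\cdot10^{-4}\ell^2. \tag{5}$$

Let $(Y_t')$ be an independent copy of $(Y_t)$ under $Q$, and put $\Delta_t=Y_t'-Y_t$. Define $Y^{(t)}$ and $F^{(t)}$ by replacing $Y_t$ with $Y_t'$. The Efron–Stein inequality [Boucheron *et al.*, 2013, Theorem 3.1] states that
$$\operatorname{Var}_QF\le\tfrac12\sum_t\mathbb E_Q(F-F^{(t)})^2 .$$
We have $|F-F^{(t)}|\le\min\{|\Delta_t|,\ell\}$. Moreover, $F=F^{(t)}$ unless $Y\in I$, $Y^{(t)}\in I$ or $|\Delta_t|>\ell$. With $\Sigma=\sum_t\min\{\Delta_t^2,\ell^2\}$, symmetry gives
$$\operatorname{Var}_QF\le\mathbb E_Q[\Sigma\,\mathbf 1_{Y\in I}]+\ell^2\sum_tQ(\Delta_t>\ell). \tag{6}$$

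By (4), $\mathbb E_Q\Sigma\le8\ell^2$. The terms of $\Sigma$ are independent and at most $\ell^2$, so $\mathbb E_Q\Sigma^2\le72\ell^4$. By Cauchy–Schwarz, the first term in (6) is at most $9\ell^2\sqrt\theta$.

For the second term, since $Y_t'\le k$, the event $\Delta_t>\ell$ implies one of two events.

- $Y_t'\ge k/2$ and $Y_t<-12$. By independence and (4), these probabilities sum to at most $16e^{-12}$.
- $Y_t<-k/2-12$. This has $Q$-probability at most $e^{-k/2-12}\Pr(w_t\le e^{-2})\le2e^{-k/2-12}H(w_t)$, since $\psi\ge1/2$ on $(0,e^{-2}]$. These probabilities sum to at most $e^{-12}$.

Thus (5) and (6) give $4\cdot10^{-4}\le9\sqrt\theta+17e^{-12}$, whence $\theta\ge10^{-10}$. □

We return to the theorem. Let $\lambda_j=\rho^j/(TK)$ for $j=0,\dots,J$, where $J$ is the first index with $\lambda_J\ge k$. By (3), $J=O(kL)$.

For a route $\gamma$, let $w_{t,j}$ be the density built from its reward law at stage $t$ and from $\lambda_j$. Let $H_j(\gamma)$ and $m_j(\gamma)$ be the sums over $t$ of their entropies and centers. For rewards $r_0,\dots,r_{T-1}$, put $W_j=\prod_tw_{t,j}(r_t)$. Then
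$$\ln W_j\le\lambda_j\Big(\sum_tr_t-m_j(\gamma)\Big), \tag{7}$$
with equality if no reward is clipped at $\lambda_j$.

We claim that every route with $q(\gamma)\le u$ has an index $j$ such that
$$H_j(\gamma)\le7k/4\quad\text{and}\quad\lambda_j\big(V-m_j(\gamma)\big)>k-12. \tag{8}$$

Suppose first that some $H_j(\gamma)$ is at least $3k/2$, and take the first such $j$. Lemma 2 gives $H_0(\gamma)\le2$, and then $H_j(\gamma)\le7k/4$. If the second condition failed, (7) and Lemma 3 would give $q(\gamma)\ge2u$.

Otherwise take $j=J$, which satisfies the first condition. If the second failed, $\ln W_J\ge-5$ would imply $\lambda_J(\sum_tr_t-V)\ge7-k>-\lambda_J$, and hence $\sum_tr_t\ge V$ by integrality. Lemma 1 would then give $q(\gamma)\ge e^{-2k}/50>u$. This proves the claim.

Now run $\pi$, and compute each $W_j$ from the route and rewards that occur. By (7) and (8), the event in (1) implies that, for some $j$, one of the following holds.

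- $\ln W_j>k-12$. Each factor of $W_j$ has conditional mean one, so $\mathbb EW_j=1$. This event therefore has probability at most $e^{12-k}$.
- At some stage $t$, the reward is clipped at $\lambda_j$ and $\sum_{i\le t}H(w_{i,j})\le7k/4$. This sum is known before $r_t$ is drawn, and the conditional probability of clipping is at most $H(w_{t,j})/\psi(e^k)$. Summing over $t$ bounds the probability by $7k/(4\psi(e^k))\le2e^{-k}$.

A union bound over $j$ gives $O(kLe^{-k})$, which is (1).

Finally, $\alpha>0$ implies $\beta>0$. Taking $\pi$ optimal and $u=\beta$ gives $\alpha/L\le C\sqrt\beta\ln(2/\beta)$. The right side is $O(\beta^{1/4})$, so $\ln(2/\beta)=O(\ln(2L/\alpha))$, and (2) follows. □

Inequality (1) also tells us how to find a good route. Simulate an optimal policy once and keep its route. With probability at least $\alpha/2$, the reliability of this route meets the bound (2) for a suitable $c$.

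### 3.2 Optimality of the Exponent

In the next example a policy with memory needs one rare win, whereas a Markovian policy essentially needs two.

**Theorem 2.** *For all integers $N\ge2$ and $n\ge1$, there is a two-state MDP with deterministic transitions, $T=nN+1$, $K\le2^nN$ and $V=0$, such that*
$$\alpha\ge1-e^{-n/N},\qquad\beta\le41/N^2.$$
*In particular, $\beta\le C(\alpha/L)^2$ whenever $\log_2N\le n\le N$.*

*Proof.* Put $y_{jN+i}=2^j(N+i)$ for $0\le j<n$ and $0\le i<N$. At stage $t$, the action *play* keeps the initial state and pays $y_t$ with probability $N^{-2}$, and zero otherwise. The action *stop* pays $-y_{t-1}$ and leads to an absorbing state with no rewards. Playing is forced at the first stage, and stopping at the last.

Stopping just after the first win gives total reward zero. Hence $\alpha\ge1-(1-N^{-2})^{nN}\ge1-e^{-n/N}$.

A Markovian policy plays for the last time at a fixed stage $\tau$. Put $z_i=e^{-i/(2N)}$. Since $y_t/y_{t+1}\le1-1/(2N)$, we have $y_{\tau-i}\le z_iy_\tau$. Let $A$ be the set of $i\ge1$ such that stage $\tau-i$ is won. Success requires either a win at $\tau$ or $\sum_{i\in A}z_i\ge1$.

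Let $f(z)=\sqrt{z/(1-z)}$. In the second case, each $i\in A$ satisfies
$$\sum_{j\in A\setminus\{i\}}f(z_j)\ge\Big(\sum_{j\in A\setminus\{i\}}z_j\Big)^{1/2}\ge\sqrt{1-z_i},$$
and therefore
$$\sum_{i,j\in A,\ i\ne j}f(z_i)f(z_j)\ge\sum_{i\in A}\sqrt{z_i}\ge1.$$
The left side has expectation at most $N^{-4}(\sum_{i\ge1}f(z_i))^2$, and
$$\sum_{i\ge1}f(z_i)\le2N\int_0^\infty\frac{dx}{\sqrt{e^x-1}}=2\pi N.$$
Markov's inequality gives $\beta\le(1+4\pi^2)/N^2\le41/N^2$. For the last claim, note that $L=O(n)$ and $\alpha\ge n/(2N)$ in the stated range. □

Taking $n=5N$ gives $\beta=O(L^{-2})$ even though $\alpha>0.99$.

We can now justify the routing statement of the introduction. With deadline $B\ge2$, a successful trip uses at most $B$ links, and travel times may be capped at $B+1$. Adding a final stage that penalizes non-arrival gives an MDP with $T=K=B+1$, to which Theorem 1 applies. Deleting cycles from a route only helps. Conversely, unrolling the MDP of Theorem 2 in time, with travel times $K+1-r$, gives an acyclic network with deadline $T(K+1)$.

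## 4 General transitions

In this section transitions are random. A Markovian policy must now choose one action for all the histories that meet in a state, so replaying a single route is no longer possible.

### 4.1 The Guarantee

**Theorem 3.** *In every MDP,*
$$\beta\ge c\Big(\frac{\alpha}{T\log_22K}\Big)^8.$$
*Moreover, there is an algorithm that, given $\alpha_0\in(0,1]$, either correctly reports $\alpha<\alpha_0$ or outputs a Markovian policy with success probability at least $c(\alpha_0/(T\log_22K))^8$. It uses a number of arithmetic operations, comparisons, exponentials and logarithms that is polynomial in $T$, the number of transitions, $\log K$ and $\log(1/\alpha_0)$.*

*Proof.* It suffices to give the algorithm, since we can take $\alpha_0=\alpha$.

For each transition $(t,s,a,r,s')$, the algorithm keeps a *working reward* $\bar r\in[-\infty,r]$. It starts at $r$ and can only decrease. Let $\bar X_t$ be the sum of working rewards from stage $t$ on, so that $\bar X_0\le X$. With $e^{-\infty}=0$, define
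$$Z_T^\lambda(s)=1,\qquad Z_t^\lambda(s)=\max_a\mathbb E\big[e^{\lambda\bar r}Z_{t+1}^\lambda(s')\,\big|\,s,a\big].$$
This is the recursion of [Howard and Matheson, 1972]. By backward induction, $Z_t^\lambda(s)$ is the maximum of $\mathbb Ee^{\lambda\bar X_t}$ over all policies started at $(t,s)$, and a Markovian policy $\pi^\lambda$ attains it. Jensen's inequality gives
$$Z_t^{b\lambda}(s)\ge Z_t^\lambda(s)^b\qquad(b\ge1). \tag{9}$$

If $Z_t^\lambda(s)>0$, then $W_t(s)=e^{\lambda\bar X_t}/Z_t^\lambda(s)$ is a density under $\pi^\lambda$ started at $(t,s)$. Let $H_t(s)$ be its entropy, and put $H_t(s)=0$ if $Z_t^\lambda(s)=0$. These quantities always refer to the current $\lambda$ and working rewards.

Let $\lambda_j=1.1^j/(2TK)$, and let $J$ be the first index with $\lambda_J>5+\ln(2/\alpha_0)$. Set
$$D=\max\{e^{70},4TJ/\alpha_0\},\qquad d=\ln D.$$

- **Input:** an MDP, a target $V$ and $\alpha_0$.
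- **Output:** a Markovian policy, or the report $\alpha<\alpha_0$.
- **Algorithm:** In round $j=1,\dots,J$, put $\lambda=\lambda_j$ and $\mu=\lambda_{j-1}/2$. Perform Steps 1–3 for $t=T-1,\dots,0$, and then Step 4. Halt at the first output. If there is none, report $\alpha<\alpha_0$.
  1. For each $s$, write $\zeta=e^{\lambda\bar r}Z_{t+1}^\lambda(s')$, and let $z\ge0$ be the largest solution of $\max_a\mathbb E[\min\{\zeta,Dz\}|s,a]=z$. On each transition from $(t,s)$ with $\zeta>Dz$, lower $\bar r$ so that $\zeta=Dz$. Now $Z_t^\lambda(s)=z$.
  2. Let $\mathcal B=\{s:H_t(s)>2.4d\}$ and $U=\max_\pi\mathbb E[e^{\mu(\bar X_0-V)}\mathbf 1_{s_t\in\mathcal B}]$. If $U\ge1/D$, output the policy that follows a Markovian maximizer of $U$ before stage $t$, and $\pi^\lambda$ from then on.
  3. Set $\bar r=-\infty$ on all transitions from $(t,s)$ with $s\in\mathcal B$.
  4. Output $\pi^\lambda$ if $Z_0^\lambda(s_0)e^{-\lambda V}\ge e^5$, or if $j=J$ and $Z_0^\lambda(s_0)e^{-\lambda V}\ge\alpha_0/2$.

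The equation in Step 1 has the solution $0$, and its left side is bounded, continuous and piecewise linear. Its largest solution therefore exists and can be found by sorting. The entropies obey $H_t(s)=\mathbb E[w(\ln w+H_{t+1}(s'))]$, where $w=\zeta/z$ under the chosen action. The value $U$ and a Markovian maximizer come from backward induction with terminal values $Z_t^\mu(s)\mathbf 1_{s\in\mathcal B}$. This gives the operation count.

Throughout round $j$ we have
$$Z_0^{2\mu}(s_0)e^{-2\mu V}\le e^5. \tag{10}$$
For $j=1$ this holds because $\lambda_0(X-V)\le1$. For $j>1$ it holds because the previous Step 4 gave no output and working rewards only decrease.

The next lemma shows that from a state in $\mathcal B$, a Markovian policy has a polynomial chance of a large surplus.

**Lemma 4.** *In Step 2, every $s\in\mathcal B$ satisfies $\Pr\big(W_t(s)\ge e^{-5}D^{2.3}\big)\ge D^{-5.8}/1700$.*

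*Proof.* Run $\pi^\lambda$ from $(t,s)$, and for $t\le i\le T$ let
$$M_i=e^{\lambda(\bar r_t+\dots+\bar r_{i-1})}Z_i^\lambda(s_i)/Z_t^\lambda(s).$$
This is a martingale from $M_t=1$ to $M_T=W_t(s)$. Step 1 ensures $M_{i+1}\le DM_i$. Step 3 ensures $H_i\le2.4d$ for all $i>t$.

Let $\tau$ be the first $i$ with $M_i\ge D^{2.3}$, and let $Q$ be the tilted measure of $M_T$. On $\{\tau\le T\}$ we have $M_\tau\le D^{3.3}$ and $M_T=M_\tau W_\tau(s_\tau)$. The conditional $Q$-mean of $\ln M_T$ at time $\tau$ is thus $\ln M_\tau+H_\tau(s_\tau)\le5.7d$. Off this event, $\ln M_T<2.3d$. Hence
$$2.4d<H_t(s)\le2.3d+3.4d\,Q(\tau\le T).$$
It follows that $\mathbb E[M_\tau\mathbf 1_{\tau\le T}]=Q(\tau\le T)\ge1/34$, so $\Pr(\tau\le T)\ge D^{-3.3}/34$. By Lemma 1 with $y=2.5d$, the event $W_\tau(s_\tau)\ge e^{-5}$ has conditional probability at least $D^{-2.5}/50$. Multiplying the two bounds proves the lemma. □

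We now examine the three ways in which the algorithm can end.

*Output in Step 2.* Let $x$ be the working reward that the output policy collects before stage $t$, and put
$$\xi=e^{\mu(x-V)}Z_t^\mu(s_t)\mathbf 1_{s_t\in\mathcal B}.$$
Then $\mathbb E\xi=U\ge1/D$, and $\mathbb E\xi^2\le e^5$ by (9) and (10). The Paley–Zygmund inequality gives $\Pr(\xi\ge1/(2D))\ge D^{-2}/(4e^5)$. Suppose that this event occurs and is followed by the event of Lemma 4. Since $\lambda=2.2\mu$, (9) gives
$$e^{\lambda(\bar X_0-V)}\ge\xi^{2.2}\,W_t(s_t)\ge2^{-2.2}e^{-5}D^{0.1}\ge1.$$
So the policy succeeds with probability at least $cD^{-7.8}$.

*Output in Step 4.* Here $Z_0^\lambda(s_0)>0$ and $H_0(s_0)\le2.4d$. By Lemma 1, $W_0(s_0)\ge e^{-5}$ with probability at least $D^{-2.5}/50$. Under the first output condition, this event implies $\bar X_0\ge V$. Under the second, it implies $\lambda_J(\bar X_0-V)\ge-5-\ln(2/\alpha_0)>-\lambda_J$. In both cases the integer $X$ is at least $V$.

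*No output.* In Step 1, maximality of $z$ gives $\mathbb E[\min\{\zeta,Dz'\}|s,a]<z'$ for all $a$ and all $z'>z$. Markov's inequality and the limit $z'\downarrow z$ give
$$\Pr(\zeta>Dz\,|\,s,a)\le1/D. \tag{11}$$
Fix any policy. Classify its successful trajectories by the first execution of a step that lowers the working reward of one of their transitions.

- By (11), each execution of Step 1 accounts for probability at most $1/D$.
- A trajectory first affected by an execution of Step 3 had $\bar X_0=X\ge V$ and $s_t\in\mathcal B$ in the preceding Step 2. These trajectories have probability at most $U<1/D$.
- The trajectories that are never affected have probability at most $Z_0^{\lambda_J}(s_0)e^{-\lambda_JV}<\alpha_0/2$.

The total is less than $2TJ/D+\alpha_0/2\le\alpha_0$, so the report is correct.

Finally, $J=O(L+\ln\ln(8/\alpha_0))$, so $D=O((T/\alpha_0)^{1.02}\log_22K)$. Since $1.02\cdot7.8<8$, the theorem follows. □

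### 4.2 Dependence on the Horizon

We next show that the logarithmic dependence on $T$ in Theorem 1 does not extend to random transitions. The example is a risky search in which a Markovian policy cannot tell whether it has already found a prize.

**Theorem 4.** *For every $n\ge1$, there is an MDP with $n+2$ states, rewards in $\{-1,0,1\}$, $T\le2^{n+2}$ and $V=1$, such that*
$$\alpha\ge\frac23,\qquad\beta\le8n\Big(1+\frac1{8\sqrt n}\Big)^{1-n}\le Ce^{-c\sqrt{\ln T}}.$$

*Proof.* Take a complete binary tree of depth $n$, and let $\epsilon=1/(8n)$. Initially only the root has been *entered*. There is one stage for each other vertex $v$, in depth-first preorder. If the parent of $v$ has been entered, the policy may *try* $v$ or skip it. Otherwise the action has no effect.

A try has three outcomes. With probability $1/4$ nothing happens, with probability $\frac34e^{-\epsilon}$ the vertex is entered, and otherwise the process moves to an absorbing state $s^{bad}$. Each leaf is followed by an extra stage that pays $1$ if the leaf was entered. At the end there are $2^n$ further stages, each paying $-1$ in $s^{bad}$. Thus success means entering a leaf and never reaching $s^{bad}$.

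Outside $s^{bad}$, the state is the depth of the deepest entered vertex on the path from the root to the current vertex. This determines the dynamics, because all proper ancestors of the next vertex in preorder lie on that path. At each stage the action matters in at most one state. A Markovian policy is therefore a fixed set $A$ of vertices that are tried whenever possible.

To bound $\alpha$, try every vertex until the accumulated reward is positive, and then skip the rest. First treat each move to $s^{bad}$ as an ordinary entry. The policy is then a depth-first search in a branching process with offspring law $\mathrm{Bin}(2,3/4)$, whose survival probability is $8/9$. Each entered vertex leads to a leaf with conditional probability at least $8/9$. So the search succeeds with probability at least $8/9$, and enters on average at most $9/8$ vertices at each depth. Each entry is in fact fatal with probability at most $\epsilon$. Hence $\alpha\ge\frac89-\frac98n\epsilon>\frac23$.

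To bound $\beta$, fix $A$. Given that $v$ has just been entered, let $e^{-x_v}$ be the probability of avoiding $s^{bad}$ while its descendants are processed. Conditionally on avoiding it, let $\nu_v$ be the expected number of entered leaves in the subtree of $v$. At a leaf, $x_v=0$ and $\nu_v=1$. Put
$$\phi(y)=-\ln\big(\tfrac14+\tfrac34e^{-y}\big),\qquad\text{so that}\qquad\phi'(y)=\frac3{3+e^y}.$$
The subtrees are independent, so, summing over the children $u$ of $v$ that belong to $A$,
$$x_v=\sum_u\phi(x_u+\epsilon),\qquad\nu_v=\sum_u\phi'(x_u+\epsilon)\,\nu_u. \tag{12}$$

For $0\le z\le y$,
$$\frac{\phi'(z)}{\phi'(y)}=1+\frac{e^z}{3+e^z}(e^{y-z}-1)\ge1+\frac{y-z}4.$$
Integrating over $z$ gives $\phi(y)\ge y\phi'(y)(1+y/8)$. Let $\delta=\sqrt{\epsilon/8}=1/(8\sqrt n)$. One of $\epsilon/y$ and $y/8$ is at least $\delta$, so for $y\ge\epsilon$,
$$(y-\epsilon)\phi'(y)\le\frac{1-\epsilon/y}{1+y/8}\,\phi(y)\le\frac{\phi(y)}{1+\delta}. \tag{13}$$

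At height one, $\epsilon\phi'(\epsilon)\le\phi(\epsilon)$ gives $\nu_v\le x_v/\epsilon$. By (12), (13) and induction, $\nu_v\le\epsilon^{-1}(1+\delta)^{1-i}x_v$ at height $i\ge1$. The success probability is at most $e^{-x_v}\nu_v$ at the root, and hence at most $\epsilon^{-1}(1+\delta)^{1-n}$. □

## 5 Conclusion and Discussions

We quantified what a policy loses by forgetting its accumulated reward when the target stays fixed. Consider instances with $\alpha\ge1/2$ and $K$ polynomial in $T$. With deterministic transitions, the worst-case value of the best Markovian policy is $(\log T)^{-2+o(1)}$. With random transitions, it lies between $T^{-8-o(1)}$ and $\exp(-\Omega(\sqrt{\log T}))$.

Two gaps remain. Theorems 1 and 2 differ by the factor $\ln^2(2L/\alpha)$, which comes from the fine grid of exponents. For random transitions, we do not know whether a loss of $T^{o(1)}$ is always achievable in the regime above. Our constants are also far too weak for numerical use, and the results say nothing about keeping the failure probability small when $\alpha$ is very close to one.
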